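# Posterior Sampling in Polylogarithmically Many Picard Rounds: Gaussian Compressed Sensing with Low-Dimensional Priors and Lipschitz Denoisers

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-parallel samplers for Bayesian imaging come with stationarity guarantees. These do not determine the weights of a multimodal posterior, and the number of sequential rounds grows with the time horizon. We remove both limitations for compressed sensing with a Gaussian matrix.

The prior need not be log-concave or a product measure. We assume that its denoisers are $\Lambda$-Lipschitz, are available to uniform inverse-polynomial accuracy, and have effective dimension $k$ in the sense of three moment bounds. Let $n$ bound the dimension, the number of measurements and the dynamic range. From $k(\Lambda\log n)^{O(1)}$ measurements of a signal drawn from the prior, we sample the posterior, smoothed at $1/n$ times the noise level, in $O(\Lambda\log^3 n)$ rounds of polynomially many parallel denoiser calls. The expected total variation error is $n^{-1/2}$ plus a constant times the prior mass on which the moment and range bounds fail. For spike-and-slab priors the smoothing can be removed and $O(\log^4 n)$ rounds suffice.

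## 1 Introduction

We study the recovery of an image $x\in\mathbb R^d$ with prior $p$ from measurements

$$y=Ax+s\,e,\qquad A_{ij}\overset{\rm iid}{\sim}\mathcal N(0,1/m),\qquad e\sim\mathcal N(0,I_m), \tag{1}$$

where $x$, $A$ and $e$ are independent. Quantifying the uncertainty in $x$ requires samples from the posterior $\pi=p(\cdot\mid A,y)$. When $p$ is represented by a diffusion model, the running time is governed by the number of *rounds* of network calls that must be made one after another.

Wei, Bell, Guo, Chen and Sun [1] reduce this time by applying Picard iteration to an annealed proximal Langevin sampler, PiX-MC. They check its output against the exact posterior in an instance of (1). Their theory allows non-log-concave priors with Lipschitz scores, and it leaves two questions open.

The first concerns correctness. The guarantee bounds a relative Fisher information, which can be small when the modes have the wrong weights [2]. The second concerns speed. A Picard block must be shorter than the inverse Lipschitz constant of the drift, so the guaranteed number of rounds is proportional to the initial KL divergence divided by the target Fisher information. One would like to know whether time parallelism can produce the *actual* multimodal posterior in *few* rounds.

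We show that it can in model (1). Our contributions are as follows.

- **Polylogarithmically many rounds.** For priors with accurate $\Lambda$-Lipschitz denoisers and effective dimension $k$ (Assumptions 1–3), we sample the slightly smoothed posterior in total variation in $O(\Lambda\log^3n)$ rounds of polynomial width, once $m\ge k(\Lambda\log n)^{O(1)}$ (Theorems 1 and 2). No functional inequality is assumed for the posterior.
- **A correct and stable guidance term.** The drift is a plug-and-play fixed point whose step size is set by the divergence of the denoiser. We show that its free energy nearly solves the backward heat equation. We also show that it is stable under perturbations that depend arbitrarily on $A$, as the errors of Picard iterates do.
- **Explicit priors.** The assumptions hold for sparse patch priors whose active patches mix a Gaussian with an arbitrary bounded law. For spike-and-slab regression with Gaussian design, this gives $O(\log^4n)$ rounds from a number of measurements nearly linear in the sparsity.

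## 2 Background and Related Works

### 2.1 Denoisers and Stochastic Localization

For $h\in\mathbb R^d$ and $\lambda>0$, define the tilted prior

$$\nu_{h,\lambda}(dx')=\exp\big(\langle h,x'\rangle-\tfrac\lambda2\|x'\|^2-\psi(h,\lambda)\big)\,p(dx'),$$

where $\psi$ is the log-normalizer. Write $M(\nu)$ for the mean of $\nu$, $\Sigma(\nu)$ for its covariance, and $V(\nu)=\operatorname{tr}\Sigma(\nu)$. The law of $x$ given $z=x+\sigma g$, with $g$ standard Gaussian, is $\nu_{z/\sigma^2,1/\sigma^2}$. Its mean is the MMSE denoiser $D_\sigma(z)$, and its covariance is $\sigma^2\nabla D_\sigma(z)$.

Reverse diffusion can be written as stochastic localization [3, 4]. One simulates $w_t=tx+B_t$, where $x\sim\pi$ and $B_t$ is a Brownian motion, and returns $w_T/T$. The drift of this process is $\mathbb E[x\mid w_t,A,y]$, which the denoiser does not provide.

### 2.2 Guarantees for Posterior Sampling

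Posterior sampling with a diffusion prior is intractable in the worst case under cryptographic assumptions [5]. Positive results cover sufficiently well-conditioned operators [6] and log-concave priors, or locally log-concave priors with a warm start [7].

For spike-and-slab priors of sparsity $k_0$, Kumar, Sarkar, Tian and Zhu obtained polynomial-time samplers from $\tilde O(k_0^3)$ and then $\tilde O(k_0^{3/2})$ measurements [8, 9]. Lee, Xu and Chi [10] reached $\tilde O(k_0)$ for the Bernoulli–Gaussian prior, using annealed Langevin dynamics and a final denoising draw. That is the closest result to ours. It is a polynomial-time guarantee for one product prior. We treat black-box priors and bound the number of rounds by a polylogarithm.

### 2.3 Picard Iteration and Message Passing

Picard iteration parallelizes diffusion and Langevin samplers when the score of the target is supplied [11–13]. It has also been applied to the Ising $p$-spin model [14]. With approximate scores and no Lipschitz assumption, polynomially many rounds can be necessary even without measurements [15].

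Our drift is a fixed point of denoising approximate message passing [16], and its potential is the TAP free energy of compressed sensing [17]. Driving stochastic localization by such fixed points is due to El Alaoui, Montanari and Sellke [4]. Montanari and Wu [18] applied it to Bayesian models. Total variation guarantees for spin glasses appear in [19, 20], and [20] also reweights paths using the TAP free energy. We use Bolthausen's ideas of conditioning on matrix–vector products and of averaging the partition function given them [21, 22].

## 3 Method: Picard Sampling with a Self-Tuned Drift

### 3.1 Assumptions

Let $n\ge\max\{d,m\}$ be an integer larger than an absolute constant. It can be increased freely to improve the accuracy. Let $\Lambda,k\ge1$ and $\Gamma=\Lambda\log n$. The letter $C$ denotes sufficiently large absolute constants. Each assumption is made for all $\sigma\ge s/(2n)$.

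**Assumption 1.** The denoiser $D_\sigma$ is $\Lambda$-Lipschitz.

This is the Lipschitz-score condition in its natural scaling with $\sigma$. Log-concave priors have $\Lambda=1$, and larger values allow multimodality.

**Assumption 2.** There is a set $\mathcal X\subseteq\{\|x\|\le sn\}$ with $p(\mathcal X)\ge1-\varepsilon_0$ for which the following holds. Let $x\in\mathcal X$, $|\sigma'/\sigma-1|\le1/\Lambda$ and $z=x+\sigma'g$. Draw $x'\sim\nu_{z/\sigma^2,1/\sigma^2}$ and put $\bar\sigma=\max\{\sigma,s\}$. Then

$$\mathbb E\|x'-x\|^2\le k\bar\sigma^2,\qquad \mathbb E\operatorname{Var}\big(\|x'-x\|^2\,\big|\,g\big)\le k\bar\sigma^4,\qquad \mathbb E\operatorname{Var}\big(\langle g,x'\rangle\,\big|\,g\big)\le k\bar\sigma^2 .$$

Up to constants, these are the bounds for a flat prior on a $k$-dimensional subspace. They concern denoising only and do not involve $A$.

**Assumption 3.** The network $\hat D_\sigma$ is a fixed function with $\sup_z\|\hat D_\sigma(z)-D_\sigma(z)\|\le s\,n^{-C}$.

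Our condition on the number of measurements is

$$m\ge k\,\Gamma^{C}. \tag{2}$$

**Conventions.** All lemmas assume Assumptions 1–3 and (2). We choose units with $s=1$ and set $T=n^2$.

We write $a\lesssim b$ or $a=O^*(b)$ if $\|a\|\le\Gamma^{O(1)}b$ with an absolute exponent. Fix $C_1$ much larger than all these exponents, none of which depends on it, and put

$$\kappa=k\Gamma^{C_1},\qquad\theta=\sqrt{\kappa/m}.$$

By (2) we may assume $\theta\le\Gamma^{-C_1}$. Thus $O^*(\sqrt k)$ is far below $\sqrt\kappa$, and $O^*(\theta)$ is far below 1.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $e^{-\Omega(\log^3n)}$. A term is *negligible*, written $\mathrm{negl}$, if it can be made smaller than any fixed power of $1/n$. This is done by increasing the constant in Assumption 3 and the constants in the iteration counts $J,K=O(\log n)$ below.

### 3.2 The Self-Tuned Plug-and-Play Drift

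**Algorithm formulation.** A short annealing stage is run once. Start from $c=0$, and for $\sigma=2^{\lceil\log_2n\rceil},\dots,8,4$ update

$$c\leftarrow\hat D_\sigma\big(c+A^\top(y-Ac)\big). \tag{3}$$

Call the result $c_0$ and put $\tau_0=1$. Given $(w,t)$, the *exact iteration* is

$$\nu_j=\nu_{\,w+\tau_jc_j+A^\top(y-Ac_j),\;t+\tau_j},\qquad c_{j+1}=M(\nu_j),\qquad \tau_{j+1}=\frac1{1+V(\nu_j)/m}. \tag{4}$$

The algorithm runs $J$ steps of (4) with the network and returns $\hat c(w,t)$. It obtains $V=\sigma^2\operatorname{div}D_\sigma$ from $d$ parallel finite differences, clipped at zero, so each step is one round. Third derivatives of $\psi$ in $h$ are uniformly bounded by (9) below. The errors in $M$ and $V$ are therefore negligible whenever $t+\tau_j\ge1/2$.

**Convergence analysis.** The first lemma gives convergence and stability.

**Lemma 1.** There are $\mathcal X'\subseteq\mathcal X$ with $p(\mathcal X')\ge1-\varepsilon_0-1/n$ and $1\le r_0\lesssim\sqrt k$ with the following property. Fix $x\in\mathcal X'$ and $t\in[0,T]$. Let $(A,y)$ follow (1), and let $w=tx+\sqrt t\,g_w$ with $g_w$ an independent standard Gaussian. Then, w.o.p.:

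1. The exact iteration converges to a fixed point $(c^\star,\tau^\star)$ with tilt $\nu^\star$. Its error after $J$ steps is negligible, and $\|c^\star-x\|\le r_0$.
2. For every $w'$ with $\|w'-w\|\le(1+t)r_0$,
$$\|\hat c(w',t)-c^\star\|\le\frac{8\Lambda}{1+t}\|w'-w\|+\mathrm{negl}.$$
3. If $\|w'-w\|\le1$ and $|t'-t|\le n^{-2}$, then any limit of the exact iteration at $(w',t')$ is within $n^{O(1)}(\|w'-w\|+|t'-t|)$ of $(c^\star,\tau^\star)$.

*Proof.* See Appendix B.

With $r=y-Ac$, define the TAP free energy

$$\Omega(c,\tau;w,t)=\psi(w+\tau c+A^\top r,\,t+\tau)-\langle A^\top r,c\rangle-\tfrac\tau2\|c\|^2-\tfrac12\|r\|^2+\tfrac m2(\log\tau+1-\tau).$$

Its derivatives are

$$\nabla_c\Omega=(\tau I-A^\top A)(M-c),\qquad \partial_\tau\Omega=\tfrac m2(\tau^{-1}-1)-\tfrac12\big(V+\|M-c\|^2\big),$$

and both vanish at a fixed point. Along a smooth branch of fixed points, $\Psi(w,t)=\Omega(c^\star,\tau^\star;w,t)$ therefore satisfies

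$$\nabla_w\Psi=c^\star,\qquad\partial_t\Psi=-\tfrac12\big(\|c^\star\|^2+V(\nu^\star)\big). \tag{5}$$

Hence $e^\Psi$ solves the backward heat equation exactly when $\operatorname{div}_wc^\star=V(\nu^\star)$. Both sides can be of order $k$. We show that they agree up to an error much smaller than 1.

**Lemma 2.** In the setting of Lemma 1, w.o.p., the fixed point extends to a smooth branch. The branch is unique within distance $n^{-O(1)}$, and its derivatives of order at most three are bounded there by $n^{O(1)}$. The Jacobian $\Xi=\nabla_wc^\star$ satisfies $\|\Xi\|\le n$ and

$$|\operatorname{tr}\Xi-V(\nu^\star)|\lesssim\frac{\theta}{1+t}.$$

*Proof.* See Appendix C.

The function that $e^\Psi$ should approximate is

$$Z(w,t)=\int\exp\big(\langle w,x'\rangle-\tfrac t2\|x'\|^2-\tfrac12\|y-Ax'\|^2\big)\,p(dx').$$

One inequality at each end of the time interval is enough.

**Lemma 3.** There is a function $\Upsilon(A,y)>0$, with $\mathbb E\Upsilon=1$ under (1) with $x\sim p$, such that in the setting of Lemma 1, w.o.p.,

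$$\log Z(w,T)\le\Psi(w,T)+O^*(\theta),\qquad \Psi(0,0)\le\log Z(0,0)+\log\Upsilon+O^*(\theta).$$

*Proof.* See Appendix C.

### 3.3 The Multi-Block Picard Sampler

**Algorithm formulation.** Let $\gamma=n^{-C}$, $t_i=i\gamma$ and $N=T/\gamma$. The exponent of $\gamma$ is fixed before those of the negligible terms.

> **Algorithm 1.** Compute $c_0$ by (3). Set $w_0=0$ and $i_0=0$, and draw standard Gaussians $\xi_0,\dots,\xi_{N-1}$. While $i_0<N$:
>
> 1. Let $i_1\le N$ be the last node with $t_{i_1}-t_{i_0}\le(1+t_{i_0})/(32\Lambda)$.
> 2. Set $b_i^{(0)}=\hat c(w_{i_0},t_{i_0})$ at all nodes of this block.
> 3. For $l=0,\dots,K$, compute in parallel over the nodes of the block
> $$w_i^{(l)}=w_{i_0}+\sum_{j=i_0}^{i-1}\big(\gamma b_j^{(l)}+\sqrt\gamma\,\xi_j\big),\qquad b_i^{(l+1)}=\hat c\big(w_i^{(l)},t_i\big).$$
> 4. Keep $b_i=b_i^{(K)}$ and $w_{i+1}=w_{i+1}^{(K)}$ for $i_0\le i<i_1$. Set $i_0=i_1$.
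>
> Return $w_N/T$.

There are $O(\Lambda\log n)$ blocks, each taking $O(KJ)$ rounds. The other operations are matrix–vector products and prefix sums, which have logarithmic depth.

**Convergence analysis.** Given $(A,y)$, let $P$ be the law of $(t_ix+B_{t_i})_{i\le N}$ with $x\sim\pi$. Let $\hat P$ be the law of the path produced by Algorithm 1.

**Lemma 4.** With probability at least $1-\varepsilon_0-3/n$ over $(A,y)$ and a path drawn from $P$,

$$\log\frac{dP}{d\hat P}\le\log\Upsilon+O^*(\theta). \tag{6}$$

*Proof.* See Appendix D.

Let $\pi_n=\pi*\mathcal N(0,(s/n)^2I)$ be the smoothed posterior. The expectations below are over $(A,y)$ from (1) with $x\sim p$.

**Theorem 1.** Suppose that Assumptions 1–3 and (2) hold. Algorithm 1 uses $O(\Lambda\log^3n)$ rounds of $n^{O(1)}$ denoiser calls, and the law $\hat\pi$ of its output satisfies

$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi_n)\le\sqrt{3\varepsilon_0}+\Gamma^{C}(k/m)^{1/4}.$$

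*Proof.* See Appendix D.

### 3.4 Resampling for High Accuracy

**Algorithm formulation.** Run $n^3$ independent copies of Algorithm 1 in parallel. Return the output of one copy, chosen with probability proportional to

$$\exp\Big(\psi(w_N,T)-\tfrac12\|y-AM(\nu_{w_N,T})\|^2-\sum_{i<N}\big[\langle b_i,w_{i+1}-w_i\rangle-\tfrac\gamma2\|b_i\|^2\big]\Big). \tag{7}$$

A copy with $\|w_N\|>n^4$ gets weight zero. If all weights vanish, the output is arbitrary. We have

$$\psi(w,T)-\psi(0,T)=\int_0^1\langle w,M(\nu_{aw,T})\rangle\,da .$$

One more round and a Riemann sum therefore give the log-weights, up to a common constant and a negligible error.

**Convergence analysis.** The accuracy now affects the required number of measurements only through $\log n$.

**Theorem 2.** Suppose that Assumptions 1–3 and (2) hold. The resampled algorithm uses $O(\Lambda\log^3n)$ rounds of $n^{O(1)}$ denoiser calls, and

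$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi_n)\le C\varepsilon_0+n^{-1/2}.$$

*Proof.* See Appendix D.

## 4 Application: Sparse Patch Priors

Fix an orthonormal basis and split the coordinates into independent patches of size $d_0$, each with law

$$(1-q)\,\delta_0+q\big[\varpi\,\mathcal N(0,I_{d_0})+(1-\varpi)\,p_1\big]. \tag{8}$$

Here $p_1$ is any law on $[-1,1]^{d_0}$, $\varpi\ge1/n$, $q\le1/2$, and $k_0=qd/d_0\ge1$. The case $d_0=\varpi=1$ is the Gaussian spike-and-slab prior.

**Corollary 1.** Let $n\ge\max\{m,d^2,s^{-4}\}$. The prior (8) satisfies Assumptions 1 and 2 with $\Lambda=Cd_0\log n$, $k=k_0(d_0\log n)^C$ and $\varepsilon_0=1/n$. In the spike-and-slab case, under (1) with $m\ge k_0\log^Cn$, the unsmoothed posterior can be sampled with expected total variation error $O(n^{-1/2})$ in $O(\log^4n)$ rounds of polynomial width.

*Proof.* See Appendix E.

## 5 Conclusion

For Gaussian compressed sensing with Lipschitz denoisers and small effective dimension, time parallelism yields the posterior in total variation in $O(\Lambda\log^3 n)$ rounds, up to an arbitrarily fine inverse-polynomial smoothing. The sampler has the multi-block Picard structure of [1] but a different drift, so our theorems make no claim about PiX-MC itself. We have not optimized the polynomial width or the exponents in (2) and Assumption 3. Structured operators such as those of MRI and CT, and mean-square score errors, are not covered.

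## Appendix A. Tool Lemmas

Put $\ell=\log^3n$. Besides Gaussian concentration for Lipschitz functions, we use three standard facts.

**(F1)** If $F$ is locally Lipschitz, $g$ is standard Gaussian and $q\ge2$, then $\|F(g)-\mathbb EF(g)\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla F(g)\|\,\big\|_{L^q}$ [23].

**(F2)** Let $B$ have $m'$ rows and i.i.d. standard Gaussian entries, and let $\mathcal K$ be a bounded set. For $q\ge1$, with probability at least $1-e^{-q}$ [24],

$$\sup_{v\in\mathcal K}\big|\|Bv\|-\sqrt{m'}\|v\|\big|\le C\Big(\mathbb E\sup_{v\in\mathcal K}|\langle g,v\rangle|+\sqrt q\,\sup_{v\in\mathcal K}\|v\|\Big).$$

**(F3)** The Donsker–Varadhan inequality: $\mathbb E_\mu\phi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\phi$.

Write $\mathcal E(\mu,\nu)=\mathrm{KL}(\mu\|\nu)^{1/2}$. Assumption 1 says that $\nabla_h^2\psi\preceq(\Lambda/\lambda)I$. With (F3), this gives for $\nu=\nu_{h,\lambda}$

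$$\log\mathbb E_\nu e^{\langle\zeta,x'-M(\nu)\rangle}\le\frac{\Lambda\|\zeta\|^2}{2\lambda},\qquad\|M(\mu)-M(\nu)\|\le\sqrt{2\Lambda/\lambda}\;\mathcal E(\mu,\nu). \tag{9}$$

Assumption 2 bounds $M$ at some point of polynomial norm. So for $\lambda\in[1/4,4T]$, moments and derivatives of $\psi$ of any fixed order are polynomial in $n$ and $\|h\|$. An estimate that fails with probability $e^{-\ell}$ at each parameter value can therefore be made uniform over $O(\log n)$ polynomially bounded parameters, using a net of $e^{O(\log^2n)}$ points.

Fix $x\in\mathcal X$. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. For $v\in\mathbb R^{d+1}$, set

$$\Phi(v,\lambda)=\log\int e^{\langle v,x'-x\rangle-\lambda\|x'-x\|^2/2}\,p(dx').$$

This function is jointly convex and ignores the last coordinate of $v$. Its tilt is $\nu[v,\lambda]=\nu_{\lambda x+v,\lambda}$, and $\nabla_v\Phi=M-x$.

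Let $\bar A=[A,\ e/\sqrt m]$, which has i.i.d. $\mathcal N(0,1/m)$ entries. For an iterate $c$, put $u=x-c$ and $\bar u=(u,\sqrt m)$. Then $r=y-Ac=\bar A\bar u$.

**Lemma 5 (Gaussian conditioning).** Consider all iterates of (3), including the initial $c=0$, and the iterates $c_0,\dots,c_J$ of (4). There are matrices $Q$ and $U$, whose orthonormal columns span the vectors $\bar u$ and $r$ respectively, such that

$$\bar A^\top U=Q+\frac H{\sqrt m},\qquad \bar A^\top\bar A=\Big(Q+\frac H{\sqrt m}\Big)\Big(Q+\frac H{\sqrt m}\Big)^{\!\top}+P_Q^\perp B^\top BP_Q^\perp . \tag{10}$$

Here $\|H-G\|\lesssim1$ w.o.p., where $G$ consists of the first columns of a standard Gaussian matrix that has $O(\log n)$ columns and is independent of $w$. Given $w$, $G$, $H$, $Q$ and the iterates, $B$ has $m-O(\log n)$ rows and i.i.d. $\mathcal N(0,1/m)$ entries.

Moreover, put $a=U^\top r$ and $\bar a=Q^\top\bar u$. Then, w.o.p., every iterate satisfies

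$$a=\bar a+\frac{G^\top u}{\sqrt m}+O^*\Big(1+\frac{\|u\|}{\sqrt m}\Big),\qquad A^\top r-\tau u=\frac{Ga}{\sqrt m}+Q(a-\tau\bar a)+O^*\Big(\frac{\|a\|}{\sqrt m}\Big). \tag{11}$$

The second identity holds for every $\tau$, in the first $d$ coordinates.

*Proof.* We build $Q$ and $U$ one column at a time. We maintain that $P_U^\perp\bar AP_Q=0$, that $\bar A^\top U$ has been revealed, and that $P_U^\perp\bar AP_Q^\perp$ is a fresh Gaussian block. The revealed data determine the next $\bar u$. If it is already in the span of $Q$, no column is added.

Otherwise let $q$ be its Gram–Schmidt direction. Write $P_U^\perp\bar Aq=\chi\,u_{\rm new}$ with $u_{\rm new}$ a unit vector. Then $m\chi^2$ is chi-squared with $m-O(\log n)$ degrees of freedom. After appending $q$ to $Q$,

$$\bar A^\top u_{\rm new}=\chi q+P_Q^\perp g/\sqrt m,$$

where $g$ is standard Gaussian given the past. (Its component in the span of $Q$ is drawn independently.) The new column of $H-G$ is $\sqrt m(\chi-1)q-P_Qg=O^*(1)$. The final unrevealed block is $B$. This proves (10).

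For (11), use $a=(Q+H/\sqrt m)^\top\bar u$, $\bar A^\top r=(Q+H/\sqrt m)a$ and $Q\bar a=\bar u$. The last row of $G$ is $O^*(1)$. ∎

Estimates for the full Gaussian matrix imply the same estimates for its first columns, so we do not distinguish the two.

**Lemma 6 (coarse denoising bound).** Fix $\sigma\ge1$. W.o.p., for all $\|\alpha\|\le1/2$ and all $\zeta$, the vector $u=x-D_\sigma(x+\sigma(G\alpha+\zeta))$ satisfies

$$\|u\|\lesssim\sigma(\sqrt k+\|\zeta\|),\qquad\|G^\top u\|\lesssim\sigma(k+\|\zeta\|^2).$$

*Proof.* The function $F(v)=\Phi(v/\sigma,\sigma^{-2})$ is convex and $\Lambda$-smooth, and $\sigma\nabla F(v)=D_\sigma(x+\sigma v)-x$. Assumption 2 and Stein's lemma give $\mathbb E\|\nabla F(g)\|^2+\mathbb E\langle g,\nabla F(g)\rangle\le k$.

Put $F_0(v)=F(v)-F(0)-\langle\nabla F(0),v\rangle\ge0$. Convexity gives $\mathbb EF_0(g)\le k$, and smoothness gives $\|\nabla F_0\|^2\le2\Lambda F_0$. Hence $\|\nabla F(0)\|\lesssim\sqrt k$, and so $\|G^\top\nabla F(0)\|\lesssim\sqrt k$ w.o.p.

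The function $\sqrt{F_0}$ is $\sqrt\Lambda$-Lipschitz. So w.o.p. $F_0(G\alpha+\zeta)\lesssim k+\|\zeta\|^2$ for all $\|\alpha\|\le1$ and all $\zeta$. This gives the first bound. The second follows from $\langle G\beta,\nabla F_0(v)\rangle\le F_0(v+G\beta)$ with $\|\beta\|=1/2$. ∎

Now fix $\lambda\in[1/2,T+1]$. For $\nu=\nu[\sqrt\lambda g,\lambda]$, define

$$\mathrm{mse}(\lambda)=\mathbb E\|M(\nu)-x\|^2,\qquad\mathrm{df}(\lambda)=\mathbb EV(\nu).$$

Both are at most $2k$. Let $\hat G$ be standard Gaussian with $O(\log n)$ columns. For a unit vector $\alpha$ and a perturbation $\eta=(\zeta,\beta,\delta)$, define

$$\nu^{\alpha,\eta}=\nu\big[\sqrt\lambda\,\hat G\alpha+\hat G\beta+\zeta,\ \lambda+\delta\big],\qquad\|\eta\|_*=\|\zeta\|/\sqrt\lambda+\sqrt\kappa\,(\|\beta\|+|\delta|).$$

Let $\phi_\eta(x')=\langle\hat G\beta+\zeta,x'-x\rangle-\frac\delta2\|x'-x\|^2$, and let $\mathsf K_\nu(\eta)=\log\mathbb E_\nu\exp(\phi_\eta-\mathbb E_\nu\phi_\eta)$.

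**Lemma 7 (fine denoising bounds).** W.o.p., the following hold for all unit vectors $\alpha$ and all $\nu=\nu^{\alpha,\eta}$. Put $E=1+\|\eta\|_*$ and $u=x-M(\nu)$.

(a) If $E\le\sqrt\kappa/(24\Lambda)$, then

$$\|M(\nu)-M(\nu^{\alpha,0})\|\lesssim E,\qquad\|u\|=\sqrt{\mathrm{mse}}+O^*(E),$$
$$V(\nu)=\mathrm{df}+O^*(\sqrt\kappa E),\qquad\hat G^\top u=-\sqrt\lambda\,\mathrm{df}\,\alpha+O^*(\sqrt\kappa E).$$

(b) If $E\lesssim1$, then $\mathsf K_\nu(\eta')\lesssim\|\eta'\|_*^2$ whenever $\|\beta'\|,|\delta'|\le\sqrt\lambda/(16\Lambda)$. Moreover, every $\mu$ with $\mathcal E(\mu,\nu)\le\sqrt{\kappa\lambda}$ satisfies

$$\|\hat G^\top(M(\mu)-M(\nu))\|+\big|\mathbb E_\mu\|x'-x\|^2-\mathbb E_\nu\|x'-x\|^2\big|\lesssim\sqrt\kappa\,\mathcal E(\mu,\nu), \tag{12}$$

and

$$\log\mathbb E_\nu\exp\Big(\tfrac\delta2\big(\|x'-M(\nu)\|^2-V(\nu)\big)\Big)\lesssim\kappa\delta^2\qquad\text{for }|\delta|\le\kappa^{-1/2}. \tag{13}$$

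*Proof.* Let $X(\eta)$ be the value of $\Phi$ at the parameters of $\nu^{\alpha,\eta}$ minus its value at those of $\nu^{\alpha,0}$. Write $M_\eta=M(\nu^{\alpha,\eta})$, and set

$$L(\eta)=\langle\zeta,M_0-x\rangle+\sqrt\lambda\,\mathrm{df}\,\langle\alpha,\beta\rangle-\tfrac\delta2(\mathrm{df}+\mathrm{mse}).$$

We first show that

$$|X(\eta)-L(\eta)|\lesssim1+\|\eta\|_*^2\qquad\text{for }\|\beta\|,|\delta|\le\sqrt\lambda/(8\Lambda). \tag{14}$$

*The mean.* Fix $\alpha,\beta,\delta$ and let $\zeta=0$. Consider $f(\rho,\lambda')=\mathbb E\Phi(\rho g,\lambda')$. By Stein's lemma, its gradient at $(\sqrt\lambda,\lambda)$ is $(\sqrt\lambda\,\mathrm{df},\,-\frac12(\mathrm{df}+\mathrm{mse}))$. Its Hessian is the expected conditional covariance of $(\langle g,x'\rangle,-\frac12\|x'-x\|^2)$. By Assumption 2 this is $O(k)$ throughout the range in (14).

Since $\|\sqrt\lambda\alpha+\beta\|=\sqrt\lambda+\langle\alpha,\beta\rangle+O(\|\beta\|^2/\sqrt\lambda)$, Taylor's formula gives

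$$\mathbb E\,\mathrm{KL}(\nu^{\alpha,0}\|\nu^{\alpha,\eta})=\mathbb EX(\eta)-L(\eta)=O(\|\eta\|_*^2).$$

By (9), $\mathbb E\|M_\eta-M_0\|\lesssim\|\eta\|_*/\sqrt\lambda$.

*The fluctuations.* The gradient of $X(\eta)$ in $\hat G$ has norm at most

$$\sqrt\lambda\,\|M_\eta-M_0\|+\|\beta\|\,\|M_\eta-x\|.$$

Each summand has mean $O^*(\|\eta\|_*)$ and is $O(\Lambda)$-Lipschitz in $\hat G$. Gaussian concentration, (F1) with $q=\ell$, and a net give (14) for $\zeta=0$. They also give

$$\sqrt\lambda\,\|M_\eta-M_0\|\lesssim1+\|\eta\|_*,\qquad \|M_0-x\|=\sqrt{\mathrm{mse}}+O^*(1).$$

The first of these and the $O(\Lambda/\lambda)$-smoothness of $\Phi$ in $v$ extend (14) to all $\zeta$.

*Part (a).* On the ball of radius $E$ about $\eta$, the convex function $X$ is within $O^*(E^2)$ of the linear function $L$. So $\nabla X(\eta)-\nabla L$ has dual norm $O^*(E)$. The three components of $\nabla X$ are $-u$, $-\hat G^\top u$ and $-\frac12(V(\nu)+\|u\|^2)$. This gives (a).

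*Part (b).* The gradient estimate and (14) give $\mathsf K_\nu(\eta')\lesssim1+\|\eta'\|_*^2$. To remove the additive constant, let $\phi$ be centered with $\log\mathbb Ee^{\pm\phi}\le b$, where $b\ge1$. Then $\mathbb Ee^{|\phi|/b}\le2e$, so $\log\mathbb Ee^{a\phi}\le Cb^2a^2$ for $|a|\le1/(2b)$. For $1/(2b)\le|a|\le1$ we have $\log\mathbb Ee^{a\phi}\le b\le4b^3a^2$. Apply this in each direction with $\|\eta'\|_*=1$.

For (12), use (F3) with $\|\beta'\|$ or $|\delta'|$ equal to $\mathcal E(\mu,\nu)/(16\Lambda\sqrt\kappa)$. For (13), take $\eta'=(\delta u,0,-\delta)$. ∎

**Lemma 8 (balance).** For all $x\in\mathcal X$ outside a set of prior mass $1/n$, and all $\lambda\in[1/2,T+1]$, we have $|\mathrm{mse}(\lambda)-\mathrm{df}(\lambda)|\lesssim\sqrt\kappa$.

*Proof.* Fix $\lambda$, draw $x\sim p$, and put $h=\lambda x+\sqrt\lambda g$ and $\nu=\nu_{h,\lambda}$. Whether (13) holds depends only on $h$, and given $h$ the signal has law $\nu$. So there is a threshold $b\lesssim\sqrt\kappa$ for which the event

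$$\text{(13) holds}\quad\text{and}\quad\big|\|x-M(\nu)\|^2-V(\nu)\big|>b$$

has probability at most $e^{-\ell}$.

Suppose that $x\in\mathcal X$ has $|\mathrm{mse}-\mathrm{df}|>b+O^*(\sqrt\kappa)$. By Lemma 7, the event then has conditional probability at least $1/2$. Such $x$ therefore have prior mass at most $2e^{-\ell}$. A net in $\lambda$ completes the proof. ∎

We let $\mathcal X'$ be the set of $x\in\mathcal X$ for which the conclusion of Lemma 8 holds.

## Appendix B. Proof of Lemma 1

**Step 1: annealing.** We claim that before the update (3) at level $\sigma$,

$$\|u\|\le b\,\sigma\sqrt k,\qquad\|G^\top u\|\le b\,\sigma k,$$

where $b$ is a fixed power of $\Gamma$. This holds initially, because $\|x\|\le n$ and $\|G^\top x\|\lesssim\|x\|$.

Assume it at level $\sigma\ge4$. By (11) with $\tau=1$, the input of the denoiser is $x+\sigma(G\alpha+\zeta)$ with $\alpha=a/(\sigma\sqrt m)$. Here $\|\alpha\|\le1/2$ and $\|\zeta\|\lesssim1+bk/\sqrt m$. By (2), $\|\zeta\|\lesssim\sqrt k$ with an exponent independent of $b$. Lemma 6 and Assumption 3 then give the claim at level $\sigma/2$, provided $b$ is large enough. Consequently

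$$\|u_0\|\lesssim\sqrt k,\qquad\|a_0-\bar a_0\|\lesssim\sqrt k. \tag{15}$$

**Step 2: the effective noise becomes Gaussian.** By continuity, the equation $\tau_*=(1+\mathrm{df}(t+\tau_*)/m)^{-1}$ has a solution in $[1/2,1]$. Fix one, and put

$$\lambda=t+\tau_*,\qquad\varrho=\sqrt{m/\tau_*}=\sqrt{m+\mathrm{df}},\qquad\alpha_j=a_j/\|a_j\|.$$

Apply Lemma 7 to $\hat G=[g_w,G,g']$, where $g'$ is an extra independent column. By (11), $\nu_j=\nu^{\hat\alpha_j,\eta_j}$ with $\hat\alpha_j=(\sqrt t,\sqrt{\tau_*}\,\alpha_j,0)/\sqrt\lambda$ and

$$\zeta_j=Q(a_j-\tau_j\bar a_j)+O^*\Big(\frac{\|a_j\|}{\sqrt m}\Big),\qquad\beta_j=\Big(0,\frac{\|a_j\|-\tau_*\varrho}{\sqrt m}\,\alpha_j,0\Big),\qquad\delta_j=\tau_j-\tau_*.$$

Define

$$E_j=1+\|\eta_j\|_*,\qquad W_j=\|\bar a_{j+1}-\varrho\alpha_j\|,\qquad Y_j=E_j+\theta W_j.$$

By (15) and Lemma 7(a), $E_0,W_0\lesssim\sqrt k$. As long as $Y_j\lesssim\sqrt k$, Lemmas 7(a) and 8 together with (11) give

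$$a_{j+1}=\bar a_{j+1}-(1-\tau_*)\varrho\,\alpha_j+O^*(1+\theta E_j),$$
$$\|\bar a_{j+1}\|=\varrho+O^*(\theta E_j),\qquad|\delta_{j+1}|\lesssim\sqrt\kappa E_j/m .$$

The first line uses $\mathrm{df}\sqrt{\tau_*/m}=(1-\tau_*)\varrho$. The second uses $\|\bar a_{j+1}\|^2=m+\|u_{j+1}\|^2$.

Since $1-\tau_*\le\theta^2$, the first line gives $\|a_{j+1}-\tau_*\bar a_{j+1}\|\lesssim1+\theta Y_j$. With the second line, the same bound holds for each of

$$\big|\|a_{j+1}\|-\tau_*\varrho\big|,\qquad\|\bar a_{j+1}-\varrho\alpha_{j+1}\|,\qquad E_{j+1}.$$

It follows that $\sqrt\kappa\,\|\alpha_{j+1}-\alpha_j\|\lesssim Y_j$. So $\nu_j$ and $\nu_{j+1}$ are both perturbations of $\nu^{\hat\alpha_j,0}$ of size $O^*(Y_j)$. Lemma 7(a) gives $\|\bar a_{j+2}-\bar a_{j+1}\|=\|c_{j+2}-c_{j+1}\|\lesssim Y_j$, and hence $W_{j+1}\lesssim Y_j$. Altogether,

$$Y_{j+1}\le O^*(1)+O^*(\theta)\,Y_j\le O^*(1)+Y_j/2 .$$

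The induction closes. Put $J_1=\lceil\log_2n\rceil$. For $J_1\le j\le J$ we have $E_j\lesssim1$, and consecutive tilts differ by perturbations of size $O^*(1)$. Summing over all steps, $\nu_0$ differs from $\nu_J$ by a perturbation of size $O^*(\sqrt k)$.

**Step 3: a restricted isometry.** Let $\mathcal M$ be the set of tilts $\nu^{\alpha,\eta}$ such that $\alpha$ and $\beta$ have zero $g'$-coordinate and $\|\eta\|_*$ is at most the $O^*(1)$ bound just obtained plus one. Choose $r_0\lesssim\sqrt k$ so that $\|M(\nu)-x\|\le r_0$ on $\mathcal M$. Let $\mathcal K$ be the closed symmetric convex hull of

$$\Big\{\frac{M(\mu)-M(\nu)}{\mathcal E(\mu,\nu)}\ :\ \nu\in\mathcal M,\ \ 0<\mathcal E(\mu,\nu)\le\sqrt{\kappa\lambda}\Big\}.$$

By (9) and (12), every $v\in\mathcal K$ has $\|v\|\lesssim1$ and $\|\hat G^\top v\|\lesssim\sqrt\kappa$.

The set $\mathcal K$ does not depend on $g'$. By Markov's inequality, w.o.p. the conditional median of $\sup_{\mathcal K}\langle g',v\rangle$ is $O^*(\sqrt\kappa)$. By concentration, so is its conditional mean. The Gaussian width of $P_Q^\perp\mathcal K$ is no larger.

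By (10),

$$\|Av\|^2=\|Q^\top v+H^\top v/\sqrt m\|^2+\|BP_Q^\perp v\|^2.$$

Apply (F2) to $\sqrt m\,B$ and $P_Q^\perp\mathcal K$. This gives $\big|\|Av\|-\|v\|\big|\lesssim\theta$ on $\mathcal K$. By polarization, w.o.p.,

$$|\langle v,(A^\top A-I)v'\rangle|\lesssim\theta\qquad\text{for all }v,v'\in\mathcal K. \tag{16}$$

Taking $\mu$ to be an infinitesimal linear tilt of $\nu$ shows that $\mathcal K$ contains the image of the unit ball under $\Sigma^{1/2}$, where $\Sigma=\Sigma(\nu)$. So for every $\nu\in\mathcal M$,

$$\|\Sigma^{1/2}(A^\top A-I)\Sigma^{1/2}\|\lesssim\theta,\qquad\|H^\top\Sigma^{1/2}\|\lesssim\sqrt\kappa. \tag{17}$$

**Step 4: contraction in relative entropy.** Write one step of (4) as $\nu_{j+1}=\mathcal F_{w,t}(\nu_j)$. Suppose that $\nu$ and $\nu^+=\mathcal F_{w,t}(\nu)$ lie in $\mathcal M$. Suppose also that $E:=\mathcal E(\mu,\nu)\le\sqrt{\kappa\lambda}$, $\|w'-w\|\le2(1+t)r_0$ and $|t'-t|\le2n^{-2}$. We claim that

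$$\mathcal E(\mathcal F_{w',t'}(\mu),\nu^+)\le b:=\frac E2+2\sqrt{\frac\Lambda{1+t}}\,\|w'-w\|+n^2|t'-t|. \tag{18}$$

Let $(c,\tau)$ and $(c',\tau')$ be the updates computed from $\nu$ and $\mu$. By (9) and (12),

$$\|c'-c\|\lesssim E/\sqrt\lambda,\qquad|\tau'-\tau|\lesssim\sqrt\kappa E/m,\qquad1-\tau'\lesssim\theta^2\sqrt\lambda .$$

We have $\mathcal F_{w',t'}(\mu)\propto e^\phi\nu^+$, where

$$\phi(x')=\langle(\tau'I-A^\top A)(c'-c),x'\rangle-\frac{\tau'-\tau}2\|x'-c\|^2+\langle w'-w,x'\rangle-\frac{t'-t}2\|x'\|^2 .$$

Let $\mu'$ satisfy $E':=\mathcal E(\mu',\nu^+)\le\sqrt{\kappa\lambda}$. By (16), (12) and (9), the first two terms contribute $O^*(\theta EE')$ to $\mathbb E_{\mu'}\phi-\mathbb E_{\nu^+}\phi$. Bounding the other two by (9) and (12) gives

$$|\mathbb E_{\mu'}\phi-\mathbb E_{\nu^+}\phi|\le bE'.$$

Now take $\mu'=\mu_a\propto e^{a\phi}\nu^+$ with $a\in[0,1]$. Jensen's inequality gives $E'^2\le a(\mathbb E_{\mu_a}\phi-\mathbb E_{\nu^+}\phi)$. So $E'\le\sqrt{\kappa\lambda}$ implies $E'\le b$, and $b<\sqrt{\kappa\lambda}$. Since $E'$ is continuous in $a$ and vanishes at $a=0$, (18) follows.

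**Step 5: conclusion.** If $\mu$ differs from $\nu\in\mathcal M$ by a perturbation $\eta'$, then convexity gives $\mathrm{KL}(\mu\|\nu)\le\mathsf K_\nu(2\eta')$. By Lemma 7(b), $\mathcal E(\nu_{J_1+1},\nu_{J_1})\lesssim1$.

By (18), $\mathcal E(\nu_{j+1},\nu_j)$ then halves at each step. Since $\|A\|\le n$ w.o.p., the parameters of $\nu_j$ move by at most $n^{O(1)}2^{-j}$. They therefore remain in $\mathcal M$ after step $J$ and converge to some $\nu^\star\in\mathcal M$. This proves part 1.

Now run the iteration from $(c_0,1)$ with data $(w',t')$ as in part 2 or 3. Its first tilt differs from $\nu^\star$ by a perturbation of size $O^*(\sqrt{k\lambda})$, so it is within the range of (18). An oracle error in $(c,\tau)$ is equivalent to a negligible change of $(w',t')$ in the next step. Iterate (18) with $\nu=\nu^+=\nu^\star$. The distance to $\nu^\star$ becomes at most

$$4\sqrt{\frac\Lambda{1+t}}\,\|w'-w\|+2n^2|t'-t|+\mathrm{negl}.$$

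The negligible term is absent in the limit of the exact iteration. Since $t+\tau^\star\ge(1+t)/2$, parts 2 and 3 follow from (9) and (12). ∎

## Appendix C. Proofs of Lemmas 2 and 3

**Lemma 9 (resolvent trace).** Let $\Sigma\succeq0$ be deterministic, with $\|\Sigma\|\lesssim1/\lambda$ and $\operatorname{tr}\Sigma\lesssim\kappa$, where $\lambda\in[1/2,T+1]$. Put $\tau=(1+\operatorname{tr}\Sigma/m)^{-1}$. Let $X$ have $m$ independent $\mathcal N(0,\Sigma/m)$ rows $X_i$, and put $\tilde S=X^\top X-\tau\Sigma$. Then, w.o.p., $\|\tilde S\|\le1/4$ and

$$\big|\operatorname{tr}\big(\Sigma(I+\tilde S)^{-1}\big)-\operatorname{tr}\Sigma\big|\lesssim\theta/\lambda .$$

*Proof.* By (F2), $\|\tilde S\|\le1/4$ except with probability $e^{-\ell^2}$. Let $\chi$ be a Lipschitz function of $\|\tilde S\|$ that equals 1 below $1/4$ and 0 above $1/2$. Terms containing $\nabla\chi$ are superpolynomially small in $L^\ell$, and we omit them.

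Put $R=(I+\tilde S)^{-1}$, $\Delta=\operatorname{tr}(\Sigma R)-\operatorname{tr}\Sigma$ and $Y=\operatorname{tr}(\Sigma R\Sigma)$. On the support of $\chi$ we have $\|R\|\le2$ and $|\Delta|,Y\lesssim\kappa$. Since $\tilde SR=I-R$,

$$\sum_iX_i^\top R\Sigma X_i=\tau Y-\Delta .$$

Gaussian integration by parts in each row gives

$$\mathbb E\chi(\tau Y-\Delta)=\mathbb E\chi\Big[Y-\frac{\operatorname{tr}(\Sigma R)}m(\tau Y-\Delta)-\frac1m\sum_iX_i^\top\Sigma R\Sigma RX_i\Big].$$

The last term has expectation $O^*(\theta^2/\lambda^2)$. Substituting $1+\operatorname{tr}(\Sigma R)/m=1/\tau+\Delta/m$, we obtain

$$\mathbb E\Big[\chi\Delta\Big(\frac1\tau-\frac{\tau Y-\Delta}m\Big)\Big]=O^*(\theta^2/\lambda^2).$$

The inner bracket is $1+O^*(\theta^2)$. Hence $|\mathbb E\chi\Delta|\lesssim\theta^2\,\mathbb E|\chi\Delta|+\theta^2/\lambda$.

Next, $\nabla_{X_i}\Delta=-2R\Sigma RX_i$, and $\|X\|_F$ has $L^\ell$ norm $O^*(\sqrt\kappa)$. Apply (F1) to the standard Gaussian matrix underlying $X$. This gives $\|\chi\Delta-\mathbb E\chi\Delta\|_{L^\ell}\lesssim\theta/\lambda$. The two estimates together give $\|\chi\Delta\|_{L^\ell}\lesssim\theta/\lambda$, and Markov's inequality finishes the proof. ∎

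### Proof of Lemma 2

**Linearization.** We work at the fixed point and drop the stars. Under $x'\sim\nu$, put $u'=x'-c$, $\mathsf t=\mathbb E[u'\|u'\|^2]$ and $\mathsf v=\operatorname{Var}\|u'\|^2$. By (13), $\mathsf v\lesssim\kappa$. By Cauchy–Schwarz, $\mathsf t\mathsf t^\top\preceq\mathsf v\Sigma$.

With $\zeta=dw+(\tau I-A^\top A)\,dc$, the linearized fixed-point equations are

$$dc=\Sigma\zeta-\tfrac12\mathsf t\,d\tau,\qquad d\tau=-\frac{\tau^2}m\Big(\langle\mathsf t,\zeta\rangle-\tfrac12\mathsf v\,d\tau\Big).$$

Eliminating $d\tau$ gives $dc=\Sigma^{1/2}(I+\Theta)\Sigma^{1/2}\zeta$, where $\Theta$ has rank at most one and norm $O^*(\theta^2)$. Let $S=\Sigma^{1/2}(A^\top A-\tau I)\Sigma^{1/2}$. By (17), $\|S\|\lesssim\theta$. Therefore

$$\Xi=\Sigma^{1/2}\big((I+\Theta)^{-1}+S\big)^{-1}\Sigma^{1/2},\qquad\operatorname{tr}\Xi=\operatorname{tr}\big(\Sigma(I+S)^{-1}\big)+O^*(\theta^2/\lambda). \tag{19}$$

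In particular $\|\Xi\|\lesssim1$. After the elimination, the linear system for $dc$ has inverse $I-\Xi(A^\top A-\tau I)$, whose norm is polynomial in $n$. The derivatives of the fixed-point equations are also polynomially bounded. The quantitative implicit function theorem gives the claimed branch.

**The trace.** At negligible cost, replace $\Sigma$ in (19) by $\Sigma(\nu_J)$ and $\tau$ by $(1+\operatorname{tr}\Sigma/m)^{-1}$. Then $B$ in (10) is still Gaussian given $\Sigma$.

Put $W=B^\top B-I$. By (10),

$$\bar A^\top\bar A-B^\top B=\frac{QH^\top+HQ^\top}{\sqrt m}+\frac{HH^\top}m-P_QW-WP_Q+P_QWP_Q .$$

For a column $q$ of $Q$, we have $Wq=(\|Bq\|^2-1)q+\|Bq\|P_q^\perp g/\sqrt m$, with $g$ conditionally standard Gaussian. So $\|\Sigma^{1/2}Wq\|$ and $\|P_QWq\|$ are $O^*(\theta)$ w.o.p. With (17), this shows that the displayed matrix has norm $O^*(\theta)$ after conjugation by $\Sigma^{1/2}$. Its rank is $O(\log n)$.

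Append independent rows to $B$ until it has $m$ rows. After conjugation, each adds a rank-one term of norm $O^*(\theta^2)$. Thus $S$ differs from a matrix $\tilde S$ as in Lemma 9 by $O^*(\theta)$ in nuclear norm. The resolvent identity and $\|\Sigma\|\lesssim1/\lambda$ give

$$\operatorname{tr}\Xi=\operatorname{tr}\Sigma+O^*(\theta/\lambda).\qquad∎$$

### Proof of Lemma 3

Fix any $(c,\tau)$ with tilt $\nu$ as in (4), and put $u'=x'-c$. Expanding $\|y-Ax'\|^2$ about $c$ gives

$$\log Z(w,t)=\Omega(c,\tau;w,t)-\tfrac m2(\log\tau+1-\tau)+\log\mathbb E_\nu\exp\big(\tfrac\tau2\|u'\|^2-\tfrac12\|Au'\|^2\big). \tag{20}$$

**Time $T$.** Use the fixed point in (20). The middle term is at most $m(1-\tau)^2\le(\Lambda d/T)^2$. By (9),

$$\mathbb E_\nu e^{\|u'\|^2/2}=\mathbb E_g\mathbb E_\nu e^{\langle g,u'\rangle}\le(1-\Lambda/T)^{-d/2}.$$

Both corrections are thus at most $O^*(1/n)\le O^*(\theta)$.

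**Time 0.** Consider the reference measure under which $y$ has Lebesgue measure and $A$ is an independent Gaussian matrix. The law of $(A,y)$ under (1) has density $(2\pi)^{-m/2}Z(0,0)$ with respect to it.

Run (3) and $J$ exact steps of (4). Let $\mathcal V$ be the span of all the iterates, and let $\mathcal U=\operatorname{span}(y,A\mathcal V)$. Reveal $y$, and then the products $Ac$ and $A^\top r$ for each iterate in order. Under the reference measure, $P_{\mathcal U}^\perp AP_{\mathcal V}^\perp$ remains a fresh Gaussian block, while $P_{\mathcal U}^\perp AP_{\mathcal V}=0$.

Let $\hat Z$ be the average of $Z(0,0)$ over this block, and put $\Upsilon=\hat Z/Z(0,0)$. Then $\mathbb E\Upsilon=1$ under (1).

Use $(c_J,\tau_J)$ in (20). Averaging over the block replaces $e^{-\|Au'\|^2/2}$ by

$$e^{-\|P_{\mathcal U}Au'\|^2/2}\,\big(1+\|P_{\mathcal V}^\perp u'\|^2/m\big)^{-(m-\dim\mathcal U)/2}.$$

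Replacing $m-\dim\mathcal U$ by $m$ only decreases this expression. The inequality $-\log a\ge\log\tau+1-\tau a$ and Jensen's inequality then give

$$\log\hat Z\ge\Omega(c_J,\tau_J;0,0)-\tfrac12\,\mathbb E_{\nu_J}\big[\|P_{\mathcal U}Au'\|^2-\tau_J\|P_{\mathcal V}u'\|^2\big]. \tag{21}$$

We bound the last term using Lemma 5. The columns of $U$ span $\mathcal U$. The columns of $Q$ span $\mathcal V$ together with the vector $(P_{\mathcal V}^\perp x,\sqrt m)$. Hence

$$\|P_{\mathcal U}Au'\|=\Big\|Q^\top u'+\frac{H^\top u'}{\sqrt m}\Big\|,\qquad\|Q^\top u'\|^2\le\|P_{\mathcal V}u'\|^2+\frac{\langle P_{\mathcal V}^\perp x,u'\rangle^2}m .$$

Under $\nu_J$, the mean of $u'$ is negligible and its covariance has norm $O^*(1)$. Also $\dim\mathcal V\lesssim1$, $\|P_{\mathcal V}^\perp x\|\le\|x-c_J\|\lesssim\sqrt k$, and $1-\tau_J\lesssim\theta^2$. With (17), the expectation in (21) is at most $O^*(\theta)$. Finally, $\Omega(c_J,\tau_J;0,0)=\Psi(0,0)+\mathrm{negl}$. ∎

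## Appendix D. Proofs for the Picard Sampler

### Proof of Lemma 4

In Algorithm 1, $w_{i+1}-w_i=\gamma b_i+\sqrt\gamma\,\xi_i$, and $b_i$ depends only on $\xi_0,\dots,\xi_{i-1}$. So the map from noise to paths is a triangular bijection. Every path determines its own drifts $b_i$ and Picard iterates $w_i^{(l)}$. Comparing both laws with Brownian motion gives

$$\log\frac{dP}{d\hat P}=\log Z(w_N,T)-\log Z(0,0)-\sum_{i<N}\big[\langle b_i,w_{i+1}-w_i\rangle-\tfrac\gamma2\|b_i\|^2\big]. \tag{22}$$

We evaluate (22) on the path $w_{i+1}=w_i+\gamma x+\sqrt\gamma\,g_i$, where $x$ is the signal in (1). Given $(A,y)$, this path has law $P$. Assume $x\in\mathcal X'$. By a union bound, Lemmas 1–3 hold at all nodes w.o.p. Write $c_i^\star$, $V_i$, $\Xi_i$ and $\Psi_i$ for the fixed-point quantities at $(w_i,t_i)$.

**The Picard error.** Fix a block starting at time $t$. For its nodes,

$$w_i^{(l)}-w_i=\gamma\sum_{i_0\le j<i}\big(b_j^{(l)}-b_j^{(K)}\big).$$

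We show by induction on $i$ that $\|w_i^{(l)}-w_i\|\le(1+t)r_0/\Lambda$ for every $l$. If this holds at the earlier nodes, then Lemma 1 puts all their drifts within $10r_0$ of $x$. The sum above is then at most $20r_0(1+t)/(32\Lambda)$, as required.

Part 2 of Lemma 1 therefore applies to every Picard iterate. With $\epsilon_l=\max_i\|w_i^{(l)}-w_i\|$, it gives

$$\epsilon_{l+1}\le\tfrac14(\epsilon_l+\epsilon_{K-1})+\mathrm{negl}.$$

Hence $\epsilon_{K-1}\le4^{1-K}\epsilon_0+\frac13\epsilon_{K-1}+\mathrm{negl}$, so $\epsilon_{K-1}$ is negligible. Thus $b_i=c_i^\star+\mathrm{negl}$ at every node, and we may replace $b_i$ by $c_i^\star$ in (22).

**Telescoping.** W.o.p., all increments of the path have norm at most $n\sqrt\gamma$. By part 3 of Lemma 1, the fixed point at node $i+1$ lies on the branch through the fixed point at node $i$. Taylor's formula and (5) give

$$\Psi_{i+1}-\Psi_i=\langle c_i^\star,w_{i+1}-w_i\rangle-\tfrac\gamma2\|c_i^\star\|^2+\tfrac\gamma2\big(g_i^\top\Xi_ig_i-V_i\big)+O\big(n^{O(1)}\gamma^{3/2}\big).$$

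Sum over $i$, and use Lemma 3 in (22). If the exponent of $\gamma$ is large enough, then

$$\log\frac{dP}{d\hat P}\le\log\Upsilon+O^*(\theta)+\frac\gamma2\sum_i(\operatorname{tr}\Xi_i-V_i)+\frac\gamma2\sum_i\big(g_i^\top\Xi_ig_i-\operatorname{tr}\Xi_i\big).$$

By Lemma 2, the first sum contributes at most $O^*(\theta)\,\gamma\sum_i(1+t_i)^{-1}=O^*(\theta)$.

For the second sum, note that $\Xi_i$ is a function of $(A,y,w_i)$. Set it to zero when it is undefined or has norm above $n$. The last term is then a martingale with variance $n^{O(1)}\gamma$. By Chebyshev's inequality, it exceeds $1/n$ with probability at most $1/n$. ∎

### Proof of Theorem 1

The rounds were counted in Section 3.3. Let $\mathcal G$ be the event (6). By Hölder's inequality and $\mathbb E\Upsilon=1$,

$$\mathbb P(\mathcal G)\le\big(\mathbb E\,\mathbf 1_{\mathcal G}\Upsilon^{-1/2}\big)^{2/3}.$$

The expected Hellinger affinity therefore satisfies

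$$\mathbb E\int\sqrt{dP\,d\hat P}\ \ge\ e^{-O^*(\theta)}\,\mathbb P(\mathcal G)^{3/2}\ \ge\ 1-\tfrac32\varepsilon_0-O^*(\theta).$$

Since $\mathrm{TV}(P,\hat P)^2\le2\big(1-\int\sqrt{dP\,d\hat P}\,\big)$, we get $\mathbb E\,\mathrm{TV}(P,\hat P)\le\sqrt{3\varepsilon_0}+O^*(\sqrt\theta)$. Under $P$, the output $w_N/T$ has law $\pi_n$. ∎

### Proof of Theorem 2

Let $\mathsf W$ be the computed weight (7) divided by $Z(0,0)$. Put $\nu=\nu_{w_N,T}$, $r=y-AM(\nu)$ and $u'=x'-M(\nu)$. When $\|w_N\|\le n^4$, (22) gives

$$\log\frac{dP}{d\hat P}-\log\mathsf W=\log\mathbb E_\nu e^{\langle A^\top r,u'\rangle-\|Au'\|^2/2}+\mathrm{negl}.$$

By Jensen's inequality and (9), the logarithm on the right lies between $-\Lambda\|A\|_F^2/(2T)$ and $\Lambda\|A^\top r\|^2/(2T)$.

W.o.p., $\|A\|_F^2\lesssim n$ and $\|A\|^2\lesssim n/m$. For such $A$, every path satisfies $\mathsf W\le e^{\epsilon}\,dP/d\hat P$, where $\epsilon=O^*(1/n)$.

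On the true path, $x-M(\nu)$ is independent of $A$ and has mean square at most $d/T\le1/n$. So $\|r\|^2\lesssim m$ except with probability $O(1/n)$. Also $\Upsilon\le n$ except with probability $1/n$. By Lemma 4, the set of paths

$$\mathcal B=\big\{e^{-\epsilon}\,dP/d\hat P\le\mathsf W\le3n\big\}$$

satisfies $\mathbb EP(\mathcal B^c)\le\varepsilon_0+O(1/n)$.

Condition on $(A,y)$. The bounds above give $\|\mathsf W-dP/d\hat P\|_{L^1(\hat P)}=O(\epsilon+P(\mathcal B^c))$. Let $\bar{\mathsf W}$ be the average of the $n^3$ weights. The contribution of $\mathcal B$ to this average has variance $O(n^{-2})$, and the rest has mean $O(P(\mathcal B^c))$. Hence

$$\mathbb E|\bar{\mathsf W}-1|=O\big(\epsilon+P(\mathcal B^c)+1/n\big).$$

For any set of paths $\mathcal S$, the probability of selecting a path in $\mathcal S$ differs from $\mathbb E_{\hat P}[\mathsf W\mathbf 1_{\mathcal S}]$ by at most $\mathbb E|\bar{\mathsf W}-1|$. Averaging over $(A,y)$ gives a total variation error of $O(\varepsilon_0)+O^*(1/n)$. By (2) and $m\le n$, the second term is at most $n^{-1/2}$. ∎

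## Appendix E. Proof of Corollary 1

**Assumption 1.** Under a denoising posterior the patches are independent, so consider a single patch. Put $v=\sigma^2/(1+\sigma^2)\ge n^{-3}$ and $\mu=z/(1+\sigma^2)$. Write (8) as $q\varpi\,\mathcal N(0,I)+p'$, where $p'$ has mass at most one and is supported on $[-1,1]^{d_0}$. The denoising posterior is proportional to

$$q\varpi\,v^{d_0/2}\,\mathcal N(\mu,vI)+e^{-\|x'-\mu\|^2/(2v)+\|x'\|^2/2}\,p'(dx').$$

For every $z$, it follows that

$$\mathbb E\,e^{\|x'-\mu\|^2/(4v)}\le2^{d_0/2}+\frac{e^{d_0/2}}{q\varpi\,v^{d_0/2}}\le e^{Cd_0\log n}. \tag{23}$$

The covariance is therefore at most $C\sigma^2d_0\log n$, which is Assumption 1.

**Assumption 2.** Let $\mathcal X$ consist of the signals with at most $Ck_0\log n$ nonzero patches, each of squared norm at most $Cd_0\log n$. Then $p(\mathcal X)\ge1-1/n$, and $\|x\|\le sn$ on $\mathcal X$.

For each patch, put $\omega=(x'-x)/\sigma$. By conditional independence, it suffices to bound the sum over patches of

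$$\mathbb E\big[(1+\|g\|^2)\|\omega\|^2+\|\omega\|^4\big].$$

We have $\|\omega\|\le\|x'-\mu\|/\sqrt v+2\|g\|+\|x\|$. By (23), each nonzero patch contributes $(d_0\log n)^{O(1)}$.

A zero patch contributes only when $x'\ne0$. If $\sigma'=\sigma$, this event has probability at most $q/(1-q)$, because $x'$ has the prior law when $x$ does. On the set $\|g\|^2\le Cd_0\log n$, changing the noise level from $\sigma$ to $\sigma'$ multiplies the density of $z$ by $O(1)$. By (23) and Cauchy–Schwarz, the event that $\|g\|^2$ or $\|\omega\|^2$ exceeds $Cd_0\log n$ contributes at most $n^{-2}(d_0\log n)^{O(1)}$. Each zero patch thus contributes $q(d_0\log n)^{O(1)}$. Summing gives the stated $k$.

**Removing the smoothing.** In the spike-and-slab case the denoiser is explicit. Apply Theorem 2, and then draw $x'\sim\nu_{w_N,T}$ coordinatewise in parallel, as in the final draw of [10]. On the true path, the expected KL divergence between the law of $x$ given $(w_N,A,y)$ and $\nu_{w_N,T}$ is

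$$I(x;y\mid w_N,A)\le\tfrac12\,\mathbb E\|x-M(\nu_{w_N,T})\|^2\le\frac d{2T}\le\frac1{2n}.$$

By Pinsker's inequality, the final draw adds at most $n^{-1/2}$ to the error. ∎
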